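# Deterministic and Probabilistic Algorithms for Online Weighted Vertex Cover with a Budget

Claude

*Autonomous unpublished manuscript*

Edges of a vertex-weighted graph are requested one at a time. An algorithm holds at most $k$ vertices, must hold an endpoint of each edge when it is requested, and pays the weight of a vertex whenever it loads it. With equal weights, the competitive ratio is known to be polynomial in $k$. We show that for worst-case weights the optimal ratio is $2^{2^{\Theta(k)}}$ for deterministic algorithms, and $2^{\Theta(k)}$ for probabilistic algorithms with unlimited computation against an oblivious adversary. Both upper bounds also hold for the generalized $k$-server problem on weighted stars.

## 1 Introduction

Pitt's algorithm [13] examines the edges of a graph in any order, and covers each uncovered edge by flipping a coin biased toward its lighter endpoint. Its analysis suggests two lessons. Weights need not cost anything, since the expected ratio is two with or without them. And randomization can protect a simple rule from its worst cases. Koufogiannakis and Young [12] observed that the same coin underlies the Harmonic algorithm for weighted caching. Both lessons hold for caching as well: with $k$ slots the ratio is $k$ deterministically [9] and $O(\log k)$ probabilistically [2], whatever the weights.

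In this paper we ask whether the lessons survive when the two problems are combined, so that edges must be covered from a cache of $k$ vertices. The unweighted version was introduced by Feuerstein [10]. Chiplunkar and Vishwanathan [8] studied it as a *metrical service system with multiple servers*, and obtained ratios polynomial in $k$ for requests of any fixed size.

We find that the first lesson fails badly. Weights raise the deterministic ratio from polynomial to doubly exponential, even though each request offers only two choices. The second lesson holds in a strong form, since coin flips remove exactly one of the two exponentials. Our upper and lower bounds agree up to the constant multiplying $k$ in the top exponent.

The closest earlier work concerns the *generalized $k$-server problem*. There each server has its own metric space, a request names one point in each space, and some server must go to its point. For scaled uniform spaces, the deterministic ratio is doubly exponential, by work of Bansal, Eliáš and Koumoutsos [3] and of these authors with Nederlof [4]. The probabilistic ratio is $2^{\Omega(k)}$ by Ayyadevara and Chiplunkar [1], and at most $2^{O(k^2)}$ by Bijoy, Mondal and Chiplunkar [6]. Two recent preprints [14, 15] show that the problem has a competitive algorithm on arbitrary spaces.

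The bounds for uniform spaces do not carry over to our problem. The upper bounds rely on there being only $k$ weights, each tied to one server. The lower bounds rely on a heavy server being unable to take over the work of a light one. Here the number of weights is unbounded, and any slot may hold any vertex. Our algorithms do apply to the generalized problem. For it they improve $2^{O(k^2)}$ to $2^{O(k)}$, and extend both upper bounds from uniform spaces to weighted stars.

## 2 Definitions

$V$ is a finite set of vertices, known in advance, and each $v\in V$ has a weight $w(v)>0$. We write $w(S)$ for the total weight of a set $S$. Fix a linear order $\prec$ on $V$ such that $u\prec v$ implies $w(u)\le w(v)$. The words "lighter" and "heavier" refer to this order.

A family of *allowed* sets is also given. It contains every singleton, is closed under taking subsets, and has no member of size more than $k$. A *request* is a nonempty set of at most $\ell$ vertices. A *schedule* for the requests $R_1,\dots,R_n$ is a sequence of allowed sets $S_0=\emptyset,S_1,\dots,S_n$ with $S_t\cap R_t\ne\emptyset$ for $t\geq1$. Its cost is
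$$\sum_t w(S_t\setminus S_{t-1}),$$
and $OPT$ denotes the least cost of a schedule. *Vertex cover with budget $k$* is the case in which requests are edges and all sets of at most $k$ vertices are allowed.

An online algorithm chooses $S_t$ knowing only $R_1,\dots,R_t$. It is *$c$-competitive* if its expected cost is at most $c\cdot OPT+\beta$ on every request sequence, where $\beta$ does not depend on the sequence. The sequence is fixed before any coins are flipped, that is, the adversary is oblivious. Our algorithms have $\beta=0$, and our lower bounds permit any $\beta$.

We will often break a schedule into single deletions and insertions, making the deletions of each step first. Every deleted vertex was inserted earlier, so these operations have total weight at most twice the cost.

## 3 Deterministic Algorithm

An obvious rule is to load the lighter endpoint of each uncovered edge. A star with a heavy center and $k+1$ light leaves defeats it: if the edges are requested cyclically, the rule pays forever, while the center need only be bought once. So a vertex should earn credit while it is requested, as in the algorithm of Bar-Yehuda and Even [5], and be loaded when its credit is a suitable multiple of its weight.

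Deciding when to give a vertex up is harder, because its value depends on what is held with it. We put it on *trial*: we pin it for a time proportional to its weight, and run the same algorithm recursively on lighter vertices. Recursion beneath a fixed heavy server goes back to Fiat and Ricklin [11], and trying frequently requested points appears in [4]. To handle arbitrarily many weights, we let a heavier trial suspend a lighter one.

We describe the algorithm with a clock, which runs only while the held set misses the current request. Define
$$a_0=2,\qquad a_{i+1}=a_i(1+4\ell a_i),$$
$$b_0=1,\qquad M_j=2k\,a_k\,b_{j-1},\qquad b_j=2b_{j-1}+M_j .$$
Let $F$ be an allowed set of pinned vertices, and let $j=k-|F|$. A vertex $v$ is *eligible* if it is lighter than all members of $F$ and $F\cup\{v\}$ is allowed.

**Algorithm D$(F)$**

1. Start with all credits zero and an empty stack of trials. When the stack is empty, the algorithm is *idle* and holds $F$. Otherwise it holds whatever the top trial holds, and of all the trials only the top one has its clock running.
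2. An eligible vertex earns credit at rate 1 whenever it is in the current request and is heavier than every vertex with a trial on the stack.
3. When the credit of $v$ reaches $2\ell M_jw(v)$, reset it to zero and push a trial of $v$. This is a new copy of D$(F\cup\{v\})$.
4. When the trial of $v$ has run for time $M_jw(v)$, pop it.

Simultaneous events are handled in the innermost copy first, with pops before pushes and lighter pushes before heavier ones. Algorithm D is D$(\emptyset)$. Then we have

**Theorem 1** *For all weights and all families of allowed sets, algorithm D serves every request, and its cost is at most $(10\ell)^{(2k+1)2^k}\cdot OPT$.*

The induction needs a comparison with schedules that may ignore some requests.

**Lemma 1** *Suppose a copy of D$(F)$ has run for time $T$, and let $j=k-|F|$. Let $O(\tau)$, for $0\le\tau<T$, be a step function whose values are sets of at most $i\le k$ eligible vertices, with $F\cup O(\tau)$ allowed. Let $C$ be its loading cost, including its initial set, and let $U$ be the time during which it misses the request. Then*
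$$T\le a_i\,(U+b_jC).$$

We use induction on $j$. If $j=0$ or $i=0$, then $O$ is empty and $U=T$. So assume $i,j\geq1$.

The total credit earned is at most $\ell T$. Therefore the trials pushed by this copy satisfy
$$\sum_{\text{trials}}w(v)\le \frac{T}{2M_j}. \tag{1}$$
Together they run for time at most $T/2$, so the copy is idle for time at least $T/2$.

For $1\le m\le i$, let $z_m(\tau)$ be the $m$-th heaviest member of $O(\tau)$, if there is one. Let $O_m(\tau)$ be what remains when the $m$ heaviest members are removed. An *epoch* is a maximal interval on which $z_m$ is defined and constant.

Inserting or deleting a vertex $v$ can change $z_m$ only to a vertex $\preceq v$. It adds at most one vertex to $O_m$, again one that is $\preceq v$. Hence the weights of $z_m$, summed over its epochs, total at most $2C$. The loading cost of $O_m$ is also at most $2C$.

Let $T_m$ be the time during which $z_m$ is earning credit. At an idle moment, either $O$ misses the request or some $z_m$ is earning credit. Thus
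$$T\le2\,(U+T_1+\dots+T_i). \tag{2}$$

Consider an epoch in which $z_m=z$, and suppose $p$ trials of $z$ lie wholly inside it. A vertex earns nothing while its own trial is on the stack. So the credit earned in the epoch causes at most $p+1$ pushes, and the epoch contributes at most $2\ell M_jw(z)(p+2)$ to $T_m$.

Apply the induction hypothesis to one of these $p$ trials, comparing it with $O_m$ restricted to the times when the trial runs. Let $C'$ be the cost incurred by $O_m$ between the push and the pop. Let $U'$ be the running time of the trial during which $O_m$ misses the request. The initial value of $O_m$ weighs at most $kw(z)$, so
$$M_jw(z)\le a_{i-m}\bigl(U'+b_{j-1}(kw(z)+C')\bigr).$$
By the choice of $M_j$, this gives
$$M_jw(z)\le2a_{i-m}(U'+b_{j-1}C').$$

While the trial runs, $z$ is held, and so $z$ is not in the request. If $O_m$ misses the request too, then either $O$ misses it, or it contains some $z_{m'}$ with $m'<m$. In the second case $z_{m'}$ is heavier than everything on the stack, and is earning credit.

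For fixed $m$, the trials being counted occupy disjoint intervals. So their values $U'$ sum to at most $U+\sum_{m'<m}T_{m'}$, and their values $C'$ sum to at most $2C$. Summing over epochs,
$$
\begin{aligned}
T_m&\le 8\ell M_jC+4\ell a_{i-m}\Bigl(U+2b_{j-1}C+\sum_{m'<m}T_{m'}\Bigr)\\
&\le4\ell a_{i-m}\Bigl(U+b_jC+\sum_{m'<m}T_{m'}\Bigr).
\end{aligned}
$$
Adding $T_m$ to the last bracket therefore multiplies it by at most $1+4\ell a_{i-m}$. By (2),
$$T\le2\prod_{m=0}^{i-1}(1+4\ell a_m)\cdot(U+b_jC)=a_i(U+b_jC).\qquad\square$$

We now prove Theorem 1. Let $O$ follow an optimal schedule for the requests up to and including the current one. Then $U=0$, so the clock never passes $a_kb_k\cdot OPT$. Only finitely many events fit into bounded time, so every request is served.

Pushing a trial of $v$ loads only $v$. Popping it may resume a suspended trial, which loads at most $k$ vertices lighter than $v$. By (1), the pushes and pops of any one copy cost at most its running time. If D$(\emptyset)$ runs for time $T$, the copies at recursion depth $d$ run for total time at most $2^{-d}T$. The total cost is thus at most $2T\le2a_kb_k\cdot OPT$.

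Finally, $a_{i+1}\le5\ell a_i^2$ gives $5\ell a_k\le(10\ell)^{2^k}$, and hence $b_k=(2+2ka_k)^k\le(10\ell)^{2k\cdot2^k}$. $\square$

## 4 Probabilistic Algorithm

By the minimax theorem, it is enough to do well when the request sequence comes from a known distribution. We return to this standard step at the end. Fix a distribution on sequences of length $n$. Choose an optimal schedule $X_0,\dots,X_n$ for each sequence, and put $Z=E(OPT)$.

It is tempting to hold a sample from the conditional distribution of $X_t$ given $R_1,\dots,R_t$. But that distribution can fluctuate while $X_t$ stays put, and we would pay for every fluctuation. Instead we ignore unlikely vertices, and react only when a probability changes by a constant factor.

Two requirements pull against each other. The decision to ignore a heavy vertex must not depend on lighter vertices, which can change cheaply. Yet the vertices we keep must meet the request with certainty. The thresholds below satisfy both.

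Consider words of length at most $k$ over the alphabet $V\cup\{*\}$, where $*$ stands for an ignored or absent vertex. A *node* is a word that ends in a vertex, and $w(u)$ is the weight of the last letter of the node $u$. The nodes form a tree below the empty word, which we call the *root*. The parent of a node is its longest proper prefix that is a node, or the root if there is none.

Some nodes will be *marked*. Given the marks, a set $x=\{x_1\succ x_2\succ\cdots\}$ has a *route* $r_0,r_1,\dots,r_k$. Here $r_0$ is empty, and
$$r_m=\begin{cases}r_{m-1}x_m,&\text{if $x_m$ exists and $r_{m-1}x_m$ is marked;}\\ r_{m-1}*,&\text{otherwise.}\end{cases}$$
The set $x$ *visits* the nodes $r_{m-1}x_m$ for $1\le m\le|x|$, whether or not they are marked. At time $t$, let
$$\mu(u)=\Pr[X_t\text{ visits }u\mid R_1,\dots,R_t].$$
This is always evaluated with the current marks. It depends only on the marks of nodes shorter than $u$.

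Put $\Gamma=8k\ell$ and $q_0=\Gamma^{-2^k}$. For any word $u$ define
$$\iota(u)=\sum_{m:\,u_m\ne *}2^{k-m},\qquad \theta(u)=\Gamma^{-\iota(u)} .$$
Each node keeps an estimate $q(u)$ of $\mu(u)$. Its *capacity* is $8^{|u|}q(u)$ if it is marked, and zero otherwise. Initially no node is marked and all estimates equal $q_0$. The root always counts as marked, with $\mu$, $q$ and capacity equal to 1. A marked $u$ is *terminal* if the values of $\mu$ at its marked children sum to at most $\mu(u)/2$.

The algorithm moves one unit of probability mass on the tree, starting at the root. Let $y(u)$ be the mass in the subtree of $u$.

**Algorithm P** (on receiving $R_t$)

1. Go through the nodes in order of increasing length. Mark an unmarked $u$ if $\mu(u)\ge\theta(u)$. Unmark a marked $u$ if $\mu(u)\le\theta(u)/4$.
2. For each node let $\bar\mu(u)=\max(\mu(u),q_0)$. If $\bar\mu(u)\ge2q(u)$ or $\bar\mu(u)\le q(u)/2$, *reset* $q(u)$ to $\bar\mu(u)$.
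3. Go through the nodes in order of decreasing length. If $y(u)$ exceeds the capacity of $u$, move the excess from the subtree of $u$ to its parent.
4. Go down from the root. If $u$ is marked and not terminal, distribute the mass lying at $u$ among its marked children, within their capacities.

Coin flips make a single token follow this flow of mass. When the token ends at $u$, the algorithm holds the vertices occurring in $u$.

**Lemma 2** *Algorithm P can always be carried out, it produces a schedule, and its expected cost is at most $20k^2\,48^k\ln(8k\ell)\cdot Z$.*

After step 2, every marked node has $\mu(u)>\theta(u)/4\ge q_0$, and hence $q(u)/2<\mu(u)<2q(u)$. In particular some allowed set visits it. So its parent is marked, and its vertices form an allowed set and occur in decreasing order.

If $u$ is marked and not terminal, the capacities of its children sum to at least
$$8^{|u|+1}\mu(u)/4\ \ge\ 8^{|u|}q(u)\ \ge\ y(u).$$
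Thus step 4 is possible, and it leaves all the mass at terminal words.

Next we show that a terminal word $u$ contains a vertex of $R_t$. Extend $u$ by stars to a word $z$ of length $k$. The conditional probability that the route of $X_t$ ends at $z$ is at least $\mu(u)/2>\theta(u)/8$.

Suppose $u$ contains no vertex of $R_t$. Whenever the route ends at $z$, the set $X_t$ contains some $v\in R_t$, in a position $m$ with $z_m=*$. It then visits the unmarked node $u'=z_1\cdots z_{m-1}v$. Since $2^{k-m}$ exceeds the sum of all smaller powers of two, $\iota(u')\ge\iota(u)+1$. Thus
$$\mu(u')<\theta(u')\le\theta(u)/\Gamma .$$
There are at most $k\ell$ such nodes $u'$. So the probability of ending at $z$ is at most $\theta(u)/8$, a contradiction.

It remains to bound the cost. We keep two accounts, one to pay for changes of marks and one to pay for resets. Let $\varphi(u)=\theta(u)$ if $u$ is marked, and $\varphi(u)=2\mu(u)$ if not. Summing over all nodes (the root is excluded), define
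$$\Phi=\sum_u3^{k-|u|}w(u)\varphi(u),\qquad
\Psi=\sum_uw(u)\Bigl(\mu(u)\ln\frac1{q(u)}+q(u)-q_0\Bigr).$$
Both accounts start at zero and are never negative. Let $L=\ln(1/q_0)=2^k\ln\Gamma$. The accounts change in three ways.

*A request arrives.* Keep the marks and estimates as they were after $R_{t-1}$. Each account is then the conditional expectation of a function of the optimal set, and this function is determined by $R_1,\dots,R_{t-1}$. So learning $R_t$ does not change its expected value, and we need only consider the replacement of $X_{t-1}$ by $X_t$.

Inserting or deleting $v$ affects only visits to nodes whose last letter is $\preceq v$, and a set visits at most one node of each length. The operation therefore raises the function for $\Phi$ by at most
$$2\sum_{m=1}^k3^{k-m}w(v)=(3^k-1)w(v),$$
and the function for $\Psi$ by at most $kLw(v)$. Over the whole run, the expected deposits are at most $2(3^k-1)Z$ and $2kLZ$.

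*The mark of $u$ changes.* Marking lowers $\varphi(u)$ by $2\mu(u)-\theta(u)\ge\mu(u)$. Unmarking lowers it by $\theta(u)-2\mu(u)\ge\mu(u)+\theta(u)/4$.

Only sets that visit $u$ are rerouted, and their later vertices weigh at most $w(u)$. The terms of $\Phi$ for longer nodes therefore rise by at most $(3^{k-|u|}-1)w(u)\mu(u)$ in total. So $\Phi$ falls by at least $w(u)\mu(u)$, and by a further $w(u)\theta(u)/4$ in the case of an unmarking. Hence
$$E\Bigl(\sum_{\text{changes}}w(u)\mu(u)+\frac14\sum_{\text{unmarkings}}w(u)\theta(u)\Bigr)\le2(3^k-1)Z. \tag{3}$$
The same rerouting raises $\Psi$ by at most $kLw(u)\mu(u)$. By (3), all the expected deposits into $\Psi$ come to at most $2kL\,3^kZ$.

*The estimate at $u$ is reset.* Let $q$ be its old value, and let $s=\bar\mu(u)/q$. If $s\geq2$ then $\mu(u)=\bar\mu(u)$. If $s\le1/2$ then $\mu(u)\le\bar\mu(u)$ and $\ln s<0$. In both cases $\Psi$ falls by
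$$w(u)\bigl(q-\bar\mu(u)+\mu(u)\ln s\bigr)\ \ge\ w(u)\,q\,(1-s+s\ln s)\ \ge\ w(u)\,q/7 .$$
Hence
$$E\Bigl(\sum_{\text{resets}}w(u)\,q\Bigr)\le14kL\,3^kZ. \tag{4}$$

The cost of P equals the weight it drops plus the weight it holds at the end. It drops vertices only in step 3. There, the mass moved on account of $u$ is at most the fall in the capacity of $u$, and a token so moved drops weight at most $kw(u)$.

The capacity of $u$ can fall in two ways. If $u$ is reset, its old capacity was at most $8^kq$. If $u$ is unmarked without being reset, then $q(u)<2\bar\mu(u)\le\theta(u)/2$, so its old capacity was at most $8^k\theta(u)/2$. By (3) and (4), the expected weight dropped is at most
$$k\,8^k(14kL+4)\,3^kZ.$$

Given the requests, the expected weight held at the end is
$$\sum_uy(u)w(u)\le2\cdot8^k\sum_u\mu(u)w(u).$$
The last sum is the conditional expectation of $w(X_n)$, so its mean is at most $Z$. Altogether the expected cost is at most $20k^2L\,24^kZ$. $\square$

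We now have

**Theorem 2** *For all weights and all families of allowed sets, there exists a probabilistic online algorithm whose expected cost on every fixed request sequence is at most $20k^2\,48^k\ln(8k\ell)\cdot OPT$.*

Let $c$ be this ratio. Consider the finite zero-sum game in which one player picks a deterministic online algorithm, the other picks a sequence of length $n$, and the payoff is the algorithm's cost minus $c\cdot OPT$. By Lemma 2, every mixed strategy of the second player has a reply with expected payoff at most zero. The minimax theorem gives one probabilistic algorithm with ratio $c$ on all sequences of length $n$. It works for shorter sequences too, since repeating the last request does not change $OPT$.

For each fixed request sequence, these algorithms induce distributions on a finite set of schedules. A diagonal argument gives a subsequence of values of $n$ along which all these distributions converge. The limits are consistent under taking prefixes, so they define an online algorithm, and it inherits the bound. $\square$

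A *weighted star* is a finite metric space in which distinct points $u,v$ are at distance $w(u)+w(v)$. Scaled uniform spaces are a special case.

**Corollary 1** *The generalized $k$-server problem on weighted stars has a deterministic algorithm with ratio $2^{2^{O(k)}}$, and a probabilistic algorithm with ratio $2^{O(k)}$ against an oblivious adversary.*

Let $V$ be the disjoint union of the stars, allow the sets with at most one point from each star, and take $\ell=k$. Move a server whenever a point of its star is loaded. Up to an additive constant for the initial positions, the distance traveled is at most twice the loading cost, and $OPT$ is at most the optimal distance. $\square$

## 5 Lower Bounds

We return to vertex cover with budget $k$.

**Theorem 3** *For every sufficiently large $k$ there is a weighted graph on which, with budget $k$, every deterministic online algorithm has ratio at least $2^{2^{k/150}}$, and every probabilistic online algorithm has ratio at least $2^{k/150}$.*

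We use light vertices to build a sequence of edges that acts like one enormous request. The plan of squaring its width at each new weight is modeled on the construction of Bansal, Eliáš and Koumoutsos [3]. The added difficulty is that the algorithm may spend its slots at whichever weights it likes. We limit this freedom by keeping most slots occupied, and by offering vertices in *bundles*. A bundle is a nonempty set of vertices, and it is held only when all its members are held.

Let $\sigma$ be the largest power of two with $32\sigma+31\le k$, and assume $\sigma\geq4$. Certain vertices will be called *fillers*. A held set is *tight* if it has at most $\sigma$ vertices that are not fillers.

Call a pair $(n,s)$ *achievable* if for all $\varepsilon,K>0$ there is a finite weighted set $H$ of helper vertices, including the fillers, with the following property. Suppose all vertices outside $H$ weigh at least $\varepsilon$. Then for every nonempty list of at most $n$ bundles outside $H$ there is a sequence of edges, called the *test* of the list, such that:

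- **(a)** Let $O$ be disjoint from $H$, contain a listed bundle, and have at most $\sigma-s$ vertices. Then the test can be served while keeping $O$, by loading helpers of total weight at most $\varepsilon$.
- **(b)** Every way of serving the test, from any initial set, either costs at least $K$ or at some moment holds a tight set containing a listed bundle. The initial set counts as one of the moments.

**Lemma 3** *The pair $(32,0)$ is achievable.*

By repeating bundles, we may take the list to be $B_1,\dots,B_{32}$. All helpers are fillers of weight $\varepsilon/k$. They consist of parts $P_1,\dots,P_{32}$, each with $\sigma+1$ vertices, and the endpoints of $e=k-32\sigma-31$ further disjoint edges. Join every two vertices in different parts, and join all of $P_i$ to all of $B_i$. The test makes $\lceil Kk/\varepsilon\rceil$ passes through all these edges.

If $O\supseteq B_i$, load every part except $P_i$, and one end of each further edge. Together with $O$, this is a vertex cover of size at most $\sigma+31(\sigma+1)+e=k$. This proves (a).

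If the test is served at cost less than $K$, then in some pass nothing is loaded. The set held at the start of that pass covers all the edges. It spends at least $e$ slots on the further edges, so it must omit a vertex of some $P_i$. It therefore contains $B_i$ and all the other parts, which leaves at most $\sigma$ slots for vertices that are not fillers. $\square$

**Lemma 4** *Let $n$ and $b\le\sigma$ be powers of two, and let $c=\sigma/b$. If $n\ge8c$ and $(n,s)$ is achievable, then so is $(n^2/(4c),\ s+b)$.*

Let $\varepsilon$ and $K$ be given. Introduce $n/2$ disjoint helper bundles $C_g$, each consisting of $b$ vertices of weight $\eta=\varepsilon/(2b)$. These are not fillers. Divide the given list into $n/2$ groups, indexed by $g$, each with at most $n/(2c)$ bundles.

For each set $Q$ of at most $c$ group indices, form a list $L_Q$. It contains $C_g$ for each $g\notin Q$, and all the bundles of group $g$ for each $g\in Q$. This list is nonempty and has at most $n$ members.

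A *round* runs the test of $L_Q$ for every $Q$, and the new test consists of $2\lceil K/\eta\rceil$ rounds. Let $N$ be the total number of inner tests. They all use the same helpers, obtained from $(n,s)$ with parameters $\min(\eta,\varepsilon/(2N))$ and $K$.

For (a), suppose $O$ contains a bundle of group $g$. Load $C_g$, at cost $\varepsilon/2$, and keep it. The set $O\cup C_g$ has at most $\sigma-s$ vertices and contains a member of every $L_Q$. So the inner tests cost at most $\varepsilon/2$ in all.

For (b), suppose the cost is less than $K$ and no tight set ever contains a bundle of the given list. Then each test of $L_Q$ has a tight moment at which some $C_g$ with $g\notin Q$ is held.

Take a tight moment in any round but the last, and let $Q$ be the set of all $g$ for which $C_g$ is then held. Tightness gives $|Q|\le c$. During the test of $L_Q$ in the next round, some $C_g$ with $g\notin Q$ is held, so a vertex of weight $\eta$ has been loaded in between. Thus each pair of consecutive rounds costs at least $\eta$. The total is at least $K$, a contradiction. $\square$

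We now prove Theorem 3. Starting from $(32,0)$, apply Lemma 4 with $b=\sigma/4,\sigma/8,\dots,1$. At each application $n=8c$, and $n$ doubles. We arrive at $(16\sigma,\ \sigma/2-1)$.

Now apply it $\sigma/2$ more times with $b=1$. Each application squares $n/(4\sigma)$. So $(n,\sigma-1)$ is achievable for
$$n=4\sigma\cdot4^{2^{\sigma/2}}\ \ge\ 2^{2^{k/128}},$$
where we used $64\sigma+31>k$.

Take the helpers for $\varepsilon=1/n$ and $K=1$, and add $n$ vertices of weight 1. We can test any nonempty set $A$ of these vertices, regarded as a list of singletons. By (b), an algorithm that holds no member of $A$ when the test begins pays at least 1 during it.

A *phase* consists of at most $n$ tests of nonempty sets $A_1\supseteq A_2\supseteq\cdots$. By (a), an offline schedule can serve a phase at cost at most 2, by holding a member of the last set throughout. In each phase, $A_0$ denotes the set of all $n$ vertices of weight 1.

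Against a deterministic algorithm, form $A_j$ by deleting from $A_{j-1}$ the vertices that the algorithm currently holds. This can be done $\lfloor(n-1)/k\rfloor$ times, and each test costs the algorithm at least 1.

Against a probabilistic algorithm, let $r=\lfloor\log_{2k}n\rfloor$, and first shrink $A_0$ to $(2k)^r$ vertices. For $1\le j\le r$, let $A_j$ be a uniformly random subset of $A_{j-1}$ of size $|A_{j-1}|/(2k)$. The set held before the $j$-th test meets $A_j$ with probability at most $1/2$. So the phase has expected cost at least $r/2$.

Repeating phases makes any additive constant negligible. The two ratios are therefore at least $\frac12\lfloor(n-1)/k\rfloor$ and $r/4$, which exceed the stated bounds for large $k$. $\square$

## 6 Remarks and Conclusion

For vertex cover with budget $k$ and worst-case weights, the optimal deterministic ratio is $2^{2^{\Theta(k)}}$ and the optimal probabilistic ratio is $2^{\Theta(k)}$. Thus weights are harmless for covering edges, and harmless for managing a cache, but very costly when both must be done at once.

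One may also place the $k$ slots in an arbitrary metric space, so that some server must visit one of two requested points $p_t,p'_t$. This is the general setting of [8]. A short reduction shows that any $c$-competitive algorithm for the generalized $(k+1)$-server problem on arbitrary spaces gives a $c$-competitive algorithm here.

Give the first $k$ servers copies of the space, and start the extra server at $0$ on the real line. As usual, we may assume that servers move only to requested points [7]. Let $\Delta_t$ be the diameter of the initial positions and the points requested so far. Replace the $t$-th request by $\lceil2^{t+1}\Delta_t\rceil+1$ repetitions of the two requests
$$(p_t,\dots,p_t,0),\qquad(p'_t,\dots,p'_t,2^{-t}).$$
If none of the first $k$ servers visits $p_t$ or $p'_t$, the extra server travels at least $2\Delta_t$, which pays for a round trip to $p_t$. An offline solution serves all the repetitions by parking the extra server at $2^{-t}$ or at $0$, for a total extra cost of at most 2. So the results of [14, 15] make two-point requests competitive on every metric space. Theorems 1–3 do not depend on those results.

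Two gaps remain. The constants multiplying $k$ in our upper and lower bounds are far apart. Also, algorithm D is explicit, but Theorem 2 is an existence theorem with no bound on running time. It would be appealing to reach a singly exponential ratio with a rule as simple as Pitt's coin.
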